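# Causal Discovery with Untrusted Metadata: Minimax Orientation from One Equivalence Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

Metadata can orient edges that a Markov equivalence class leaves undirected, provided one knows how it relates to causal direction. We ask whether this relation can be learned from the equivalence class itself when the metadata may be noisy, useless or misleading. For sparse random DAGs with latent types, we show that it can. From one equivalence class on $d$ variables and their metadata, we recover the edge posterior of an oracle that knows the generating model. At bounded expected in-degree, the minimax excess number of reversed edges is $\Theta\big(d(\log\log d/\log d)^2\big)$ for any number of types between $5\log^2 d$ and $d^{1/25}$. For a fixed, sufficiently large number $k$ of types, it is $d^{1-\Theta(1/k)}$. The method removes a few v-structures to create test edges of known direction, and corrects their selection bias by polynomial extrapolation. It also estimates the error of any orientation rule without ground truth.

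## 1 INTRODUCTION

A scientist who has seen many injuries cause symptoms will orient the next injury–symptom association the same way. Causal discovery offers a natural place for such reasoning by analogy. Observational data orient some edges, variables come with descriptions, and one would like to carry the known directions over to similarly described edges.

Brouillard, Drouin and Sridhar [2026] formalize this idea with latent types that govern both the graph and the metadata. They prove that the graph is asymptotically identifiable when edge probabilities are constant and metadata determines the types. They extend the result to metadata that merges types without creating a cycle, and leave misleading metadata as an open problem.

Two difficulties stand between these results and a theory of when analogy works. First, with constant edge probabilities every edge eventually lies in a v-structure, so metadata is unnecessary in the limit. It matters in sparse graphs, where a constant fraction of the edges stay undirected. Second, the oriented edges are a biased sample. A pattern that holds on nearly all of them can be reversed on nearly all the others (Section 3.3). Existing guarantees assume this bias away [Busch et al., 2026].

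We show that the bias can be removed. An edge is oriented by a v-structure when its head has another, nonadjacent parent. Heads with two, three or more parents therefore give samples biased by successive powers of one hidden quantity, the expected in-degree. Extrapolating to the zeroth power recovers the edges whose direction is hidden.

**Contributions:**

- We estimate the orientation error of arbitrary rules from one equivalence class, with no assumption on the metadata (Theorem 1).
- We learn the oracle's edge posterior without assuming that types are identifiable or that metadata respects the causal order (Theorem 2).
- We prove a matching lower bound, which determines the minimax regret up to a constant factor (Theorem 3).

## 2 BACKGROUND

**Markov equivalence.** A v-structure is a triple $u\to v\leftarrow x$ with $u,x$ nonadjacent. The Markov equivalence class $\mathrm{MEC}(G)$ of a DAG is specified by its skeleton and v-structures [Verma and Pearl, 1990]. Under causal sufficiency and faithfulness, the observational distribution determines it. Like Brouillard et al. [2026, Theorem 2], we take it as given and assume nothing further about the mechanisms.

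**Estimating the unseen.** Observed frequencies in a Poisson mixture constrain the frequencies that cannot be observed [Good and Toulmin, 1956]. Wu and Yang [2019] obtain optimal estimators of this kind from Chebyshev polynomials, and lower bounds from moment matching. We borrow both ideas. Here the unseen objects are the variables with exactly one parent.

**Notation.** Logarithms are natural, TV denotes total variation distance, and $\|\nu\|$ is the total mass of $|\nu|$. All statements are for sufficiently large $d$. Constants $c,C>0$ may change between lines.

## 3 SETTING

### 3.1 GENERATIVE MODEL

We use the random typed DAGs of Brouillard et al. [2022, 2026], with parameters that may depend on $d$.

**Definition 1** (Typed model). *A model $\theta=(\pi,p,\Psi)$ draws types $T_1,\dots,T_d$ i.i.d. from a distribution $\pi$ on $\{1,\dots,k\}$. Given the types, and all independently, each edge $u\to v$ is present with probability $p_{T_uT_v}$ and each variable receives metadata $M_v\sim\Psi_{T_v}$. We require $p_{ab}=0$ unless $a<b$. The learner observes $Y=(\mathrm{MEC}(G),M)$.*

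An edge from type $a$ to type $b$ lies in no v-structure with probability at most $(1-\pi_ap_{ab})^{d-2}$. For fixed parameters, the MEC is thus a single DAG with probability tending to one. We study the sparse class $\Theta(d,k,\Lambda)$, with $\Lambda\in[1,\infty]$, defined by two conditions.

1. (*Graph*) We have $k\le d^{1/25}$, $p_{ab}\le d^{-3/4}$, and $d\sum_a\pi_ap_{ab}\le\Lambda$ for every $b$.
2. (*Metadata*) Each $\Psi_a$ belongs to a known family $\mathcal M$ that has a $d^{-4}$-net in TV of size at most $\exp(d^{1/25})$.

For example, $\mathcal M$ may consist of all distributions on $d^{1/30}$ tags, or of a compact family of nondegenerate Gaussians. Different types may have overlapping or identical metadata distributions.

### 3.2 RULES AND REGRET

A *rule* $\varphi$ maps $Y$ to probabilities $\varphi_{uv}=1-\varphi_{vu}$ for the directions of each adjacent pair. It gives probability one to the edges of v-structures, which costs no generality. Its loss is

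$$L(\varphi(Y),G)=\sum_{u\to v\in G}\ell(\varphi_{uv}),\qquad \ell(x)=1-x\quad\text{or}\quad \ell(x)=(1-x)^2 .$$

The first choice is the expected number of reversed edges, and the second is the Brier score. All results hold for both.

**Definition 2** (Regret). *The regret of a possibly randomized rule $\hat\varphi$ is*

$$\mathrm{Reg}_\theta(\hat\varphi)=\mathbb E_\theta L(\hat\varphi(Y),G)-\inf_\varphi\mathbb E_\theta L(\varphi(Y),G).$$

The infimum is attained by an oracle that knows $\theta$ and computes $\varphi^\theta_{uv}=P_\theta(u\to v\mid Y)$ from the whole observation. For the Brier score,

$$\mathrm{Reg}_\theta(\hat\varphi)=\mathbb E_\theta\sum_{\{u,v\}\text{ adjacent}}(\hat\varphi_{uv}-\varphi^\theta_{uv})^2. \tag{1}$$

### 3.3 MISLEADING METADATA

Take four equally likely types, with a colour as metadata. Red sources point to blue sinks with probability $40/d$, and blue sources point to red sinks with probability $4/d$. Merging types by colour creates a cycle, so this is the case that Brouillard et al. [2026] leave open.

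An edge is undirected exactly when its sink has one parent. The two kinds of sinks have asymptotically Poisson in-degrees with means 10 and 1. As a result, about 94% of the oriented edges go from red to blue, while more than 99.8% of the undirected edges go from blue to red. Validation on the oriented edges selects a rule that is almost always wrong where it is used.

## 4 METHOD

The method takes a finite set $\Phi$ of candidate rules and an integer $n$. Put $\eta=d^{-4/5}$.

### 4.1 PRUNING

Select each vertex independently with probability $\eta$. If a selected vertex $v$ lies in no triangle and has between $2$ and $n+1$ parents, keep one uniformly random parent $u(v)$ and delete the other incoming edges. Let $J_v$ be the number of edges deleted, with $J_v=0$ at all other vertices. Call the resulting graph $G'$.

This step needs only $Y$. All parents of such a vertex are visible through v-structures. No deleted edge lies in a triangle, so the v-structures of $G'$ are exactly those of $G$ that survive. We can therefore compute $Y'=(\mathrm{MEC}(G'),M)$.

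Run each candidate on $Y'$. Let $\varphi'$ be its output, transferred to $G$ by restoring the directions of all v-structures of $G$. Since the direction of each edge $u(v)\to v$ with $J_v\ge1$ is known, we can compute

$$\hat m_j(\varphi)=\frac{(j+1)!}{\eta}\sum_{v:\,J_v=j}\ell\big(\varphi(Y')_{u(v)v}\big),\qquad 1\le j\le n. \tag{2}$$

### 4.2 EXTRAPOLATION

We consider three regimes, each with a target accuracy $\delta_d$. In regime (ii), $c$ is a small absolute constant.

| Regime | $n$ | $K$ | $\delta_d$ |
|---|---|---|---|
| (i) $\Lambda<\infty$ fixed | $\lfloor\log d/(50\log\log d)\rfloor$ | $3\Lambda$ | $(\log\log d/\log d)^2$ |
| (ii) $\Lambda=\infty$ | $\lfloor c\log d\rfloor$ | $4(n+1)$ | $1/\log d$ |
| (iii) $k$ fixed, any $\Lambda$ | $2k$ | not used | $d^{-1/(40k+20)}$ |

In regimes (i) and (ii), let $\mathrm{Ch}_{n+1}$ be the Chebyshev polynomial of degree $n+1$. Define coefficients $a_j$ by

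$$Q(x)=\frac{1-\mathrm{Ch}_{n+1}(1-2x/K)}{2(n+1)^2\,x/K}=1-\sum_{j=1}^na_jx^j, \tag{3}$$

and set $\hat L(\varphi)=\sum_ja_j\hat m_j(\varphi)$.

In regime (iii), consider positive measures $\gamma$ with at most $k$ atoms, all in $[\delta_d,\infty)$. Choose one whose misfit

$$\max_{1\le j\le 2k}\delta_d^{-j}\Big|\int x^jd\gamma-\hat m_j(\varphi)\Big| \tag{4}$$

is within 1 of the infimum, and let $\hat L(\varphi)$ be its mass.

In every regime, clip $\hat L$ to $[0,d]$ and return $\varphi'$ for a candidate that minimizes it.

## 5 THEORETICAL RESULTS

Constants depend only on $\Lambda$ in regime (i), are absolute in regime (ii), and depend only on $k$ in regime (iii). Full proofs are in Appendices A and B.

### 5.1 VALIDATION WITHOUT GROUND TRUTH

**Theorem 1** (Estimating orientation error). *Assume the graph condition, with arbitrary metadata distributions. For any set $\Phi$ of at most $\exp(d^{1/10})$ rules,*

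$$\mathbb E\max_{\varphi\in\Phi}\big|\hat L(\varphi)-L(\varphi',G)\big|\le Cd\delta_d .$$

*Moreover, every rule satisfies $|\mathbb EL(\varphi',G)-\mathbb EL(\varphi(Y),G)|\le Cd\delta_d$.*

The rules need not be local or stable, because pruning barely changes the distribution of their input. They may include language models queried with the metadata and the pruned class.

### 5.2 MATCHING THE ORACLE

**Theorem 2** (Learning the oracle posterior). *There is a candidate set, depending only on $d$, $k$ and $\mathcal M$, for which the output $\hat\varphi$ satisfies*

$$\sup_{\theta\in\Theta(d,k,\Lambda)}\mathrm{Reg}_\theta(\hat\varphi)\le Cd\delta_d .$$

*Proof sketch.*

- The statistics (2) estimate moments $1,\dots,n$ of a measure whose mass is essentially the loss of $\varphi$. Extrapolation recovers that mass.
- The model class has a fine net of size at most $\exp(d^{1/10})$.
- Theorem 1 selects a nearly best rule among the Bayes rules of the net.

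By (1), a single equivalence class with its metadata determines the oracle's edge probabilities up to $o(d)$ total squared error. If metadata determines the types, the oracle makes no error, and the method reverses only $o(d)$ edges. For any metadata in the class, its expected loss exceeds that of every rule by at most $o(d)$, including the best rule that ignores metadata.

The theorem also supports the Bayesian approach of Brouillard et al. [2026]. Under any prior on $\Theta$, the exact hierarchical Bayes rule given $Y$ minimizes prior-averaged regret. That average is therefore at most $Cd\delta_d$.

### 5.3 OPTIMALITY OF THE RATE

**Theorem 3** (Minimax regret). *Suppose $\mathcal M$ contains two distinct point masses, and fix $\Lambda\in[1,\infty)$. Let $R^*=\inf_{\hat\varphi}\sup_{\theta\in\Theta(d,k,\Lambda)}\mathrm{Reg}_\theta(\hat\varphi)$.*

*(a) If $5\log^2d\le k\le d^{1/25}$, then*

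$$c\,d\Big(\frac{\log\log d}{\log d}\Big)^2\le R^*\le C\,d\Big(\frac{\log\log d}{\log d}\Big)^2 .$$

*(b) For fixed $k\ge26$, we have $c_k\,d^{1-5/k}\le R^*\le C_k\,d^{1-1/(40k+20)}$.*

*Proof sketch.* We build two models that differ in how many isolated edges go from red to blue. Every larger component has almost the same frequency in both, even with its directions revealed. The learner cannot reliably tell the models apart, but their oracles orient the isolated edges in opposite ways.

## 6 RELATED WORK

**Typed causal discovery.** Block-structured priors on DAGs go back to Mansinghka et al. [2006]. Brouillard et al. [2022] study known types. Brouillard et al. [2026] study latent types, and observe empirically that they help most in sparse graphs. Our results cover that regime and drop the requirement that metadata identify an acyclic grouping.

**Learning from oriented edges.** The closest method is that of Busch et al. [2026]. They learn directions between tags from oriented edges and tune a threshold by leaving such edges out. Their guarantee assumes that tag statistics agree across large parts of the graph, which fails in Section 3.3. Peng et al. [2026] make a similar transfer assumption when calibrating a language model.

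**Imperfect experts and evaluation.** Long et al. [2023] orient edges with a noisy expert. Mohsin et al. [2026] certify such advice using independent graphs with known ground truth. Shan and Zhou [2026] learn trust in a prior and bound a data-fitting risk in linear models. Faller et al. [2024] and Schkoda et al. [2024] evaluate causal discovery through subsets of variables. To our knowledge, no earlier result corrects the selection bias of oriented edges or determines the minimax regret of orientation.

**Statistical antecedents.** Our regret is that of empirical Bayes [Robbins, 1956]. Abbe and Sandon [2015] recover communities without knowing block-model parameters, and Li et al. [2020] cross-validate networks by removing edges. Regime (iii) adapts the moment fitting of Wu and Yang [2020]. Klusowski and Wu [2020] match subgraph counts to prove lower bounds for graph sampling.

## 7 DISCUSSION

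In a large sparse typed system, how far to trust metadata can be learned from observational information alone. Learning is polynomially fast with few types and only logarithmically fast with many.

The results assume an exact MEC and conditionally independent edges. They are asymptotic, and we have not tuned or tested the method at practical sizes. Theorem 2 is information-theoretic, since its candidates are numerous and may be expensive to evaluate. For lookup tables on finitely many edge features, such as tag pairs, the linear estimate of regimes (i) and (ii) can be minimized efficiently, one entry at a time. The exact rate for $\Lambda=\infty$, the exact exponent for fixed $k$, and hidden confounding remain open.

# SUPPLEMENTARY MATERIAL

## A PROOFS OF THE UPPER BOUNDS

In A.1–A.3 we condition on $T$ and $M$ unless stated otherwise, and write $p_{uv}=p_{T_uT_v}$. The parent sets of different vertices are then independent.

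### A.1 REDUCTION TO VERTICES WITH ONE PARENT

For a DAG $H$, let $V_1(H)$ be the set of vertices $v$ with exactly one parent $u(v)$. Put

$$L_1(\varphi,H)=\sum_{v\in V_1(H)}\ell\big(\varphi(\mathrm{MEC}(H),M)_{u(v)v}\big)\in[0,d].$$

Let $\Delta$ count the triangles of $G$, and let $S$ be the set of selected vertices. Then $\mathbb E\Delta\le d^{3/4}$ and $\mathbb E|S|=d^{1/5}$. If an edge lies in no v-structure and its head has another parent, it is one of the two edges entering the sink of a triangle. Hence, for every rule,

$$|L(\varphi(Y),G)-L_1(\varphi,G)|\le2\Delta,\qquad |L(\varphi',G)-L_1(\varphi,G')|\le2\Delta+|S|.$$

Define *ideal pruning* as in Section 4.1, but using the true parent sets and ignoring the triangle condition. It agrees with actual pruning unless $S$ meets a triangle, which has probability at most $3\eta\,\mathbb E\Delta\le3d^{-1/20}$.

Both $\hat L$ and $L_1$ lie in $[0,d]$, and $d^{19/20}\le d\delta_d$. To prove Theorem 1, it thus suffices to show under ideal pruning that

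$$\mathbb E\max_\varphi|\hat L(\varphi)-L_1(\varphi,G')|\le Cd\delta_d,\qquad \mathrm{TV}(G,G')\le C\delta_d. \tag{5}$$

We use ideal pruning from now on.

### A.2 THE PRUNED GRAPH

Put

$$r_{uv}=\frac{p_{uv}}{1-p_{uv}},\qquad\lambda_v=\sum_ur_{uv},\qquad z_v=\prod_u(1-p_{uv}).$$

Since $r_{uv}\le2p_{uv}$, we have $z_v\le e^{-\lambda_v/2}$. For $v\in V_1(G')$, let $\ell_v(\varphi)=\ell(\varphi(Y')_{u(v)v})$. Define

$$m_j(\varphi)=\sum_{v\in V_1(G')}\ell_v(\varphi)\lambda_v^j,\qquad D=\max_{\varphi\in\Phi,\ 1\le j\le n}\frac{|\hat m_j(\varphi)-m_j(\varphi)|}{(j+1)!}.$$

The target in (5) is $m_0(\varphi)=L_1(\varphi,G')$.

**Lemma 1** (Pruning). *For an absolute constant $C$, we have $\mathrm{TV}(G,G')\le C^nd^{-3/10}$ and $\mathbb ED\le C^nd^{19/20}$.*

*Proof.* The parent set of $v$ in $G$ equals $A$ with probability $z_v\prod_{u\in A}r_{uv}$. Let $e_j$ be the $j$th elementary symmetric polynomial, and set

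$$w_j(u,v)=\frac{e_j((r_{xv})_{x\ne u})}{j+1},\qquad w(u,v)=\sum_{j=1}^nw_j(u,v).$$

The probability that $v$ has parent set $\{u\}$ in $G'$ and $J_v=j$ is $z_vr_{uv}$ for $j=0$, and $z_vr_{uv}\eta w_j$ for $1\le j\le n$.

Expand $\lambda_v^j$ and remove the terms with a repeated index or an index equal to $u$. This gives

$$0\le\lambda_v^j-(j+1)!\,w_j\le2j^2d^{-3/4}\lambda_v^{j-1}. \tag{6}$$

We also have $z_v\lambda_v^s\le2^ss!$ and $(i+j+1)!\le2^{i+j+1}(i+1)!\,j!$. Therefore, for $0\le j\le n$,

$$\sum_uz_vr_{uv}\,w\,\lambda_v^j\le\sum_{i=1}^n\frac{z_v\lambda_v^{i+j+1}}{(i+1)!}\le C^nj!. \tag{7}$$

*Total variation.* Pruning multiplies the probability of the parent set $\{u\}$ by $1+\eta w$, and that of any nonsingleton set by $1$ or $1-\eta$. By (6) and (7), the $\chi^2$ divergence at one vertex is at most

$$\eta^2\Big(1+\sum_uz_vr_{uv}w^2\Big)\le C^n\eta^2 .$$

KL divergence is at most $\chi^2$ and adds over vertices. Pinsker's inequality now gives the first claim.

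*Bias.* Given $G'$, the $J_v$ are independent. For $v\in V_1(G')$, the probability of $J_v=j\ge1$ is $\eta w_j/(1+\eta w)$, evaluated at $u=u(v)$. Simultaneously for all rules,

$$\big|m_j-\mathbb E[\hat m_j\mid G']\big|\le\sum_{v\in V_1(G')}\Big(\lambda_v^j-\frac{(j+1)!\,w_j}{1+\eta w}\Big).$$

By (6) and (7), the expectation of the right side is

$$\sum_{v,u}z_vr_{uv}\big(\lambda_v^j-(j+1)!\,w_j+\eta w\lambda_v^j\big)\le C^nj!\,d\,(d^{-3/4}+\eta).$$

*Fluctuation.* Given $G'$, the weights $\ell_v(\varphi)\in[0,1]$ are fixed. The sum in (2) has conditional variance at most $\sigma^2=\sum_vP(J_v=j\mid G')$, and $\mathbb E\sigma^2\le\eta d$. By Bernstein's maximal inequality [Boucheron et al., 2013, Chapter 2], its expected maximal deviation over $\Phi$ is at most

$$\sqrt{2\eta d\log(2|\Phi|)}+\log(2|\Phi|)\le Cd^{3/20}.$$

Dividing by $\eta$, adding the bias and summing over $j$ proves the second claim. □

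### A.3 PROOF OF THEOREM 1

With the chosen values of $n$, Lemma 1 gives the second bound in (5). We prove the first. Clipping can only reduce the error.

**Regimes (i) and (ii).** Let $A=1+\sum_j|a_j|(j+1)!$. By (3),

$$\max_\varphi|\hat L(\varphi)-m_0(\varphi)|\le\sum_{v\in V_1(G')}|Q(\lambda_v)|+AD .$$

We have $P(v\in V_1(G'))=\sum_uz_vr_{uv}(1+\eta w)$. By (7) and Lemma 1, the expectation of the right side is at most

$$\sum_v\lambda_ve^{-\lambda_v/2}|Q(\lambda_v)|+C^nA\,d^{19/20}. \tag{8}$$

For $0\le x\le K$, equation (3) gives $x|Q(x)|\le K/(n+1)^2$. The coefficients of $\mathrm{Ch}_{n+1}(1-2y)$ alternate in sign, so

$$1+\sum_j|a_j|K^j\le\mathrm{Ch}_{n+1}(3)\le6^{n+1}.$$

In regime (i), consider the randomness of the types. Given $T_v$, the quantity $\lambda_v$ is a sum of independent terms in $[0,2d^{-3/4}]$ with total mean at most $2\Lambda$. By Hoeffding's inequality, all $\lambda_v$ are at most $K=3\Lambda$ except with probability $de^{-\sqrt d/2}$. That exception contributes negligibly, since the error is at most $d$. Otherwise, the first term of (8) is at most $3\Lambda d/(n+1)^2$. Also $A\le6^{n+1}(n+1)!$, so the second term is at most $d^{19/20+1/50+o(1)}$. Both are $O(d\delta_d)$.

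In regime (ii), take $y=x/K\ge1$. Then $|\mathrm{Ch}_{n+1}(1-2y)|\le(4y)^{n+1}$, so

$$xe^{-x/2}|Q(x)|\le\frac K{(n+1)^2}\big(4ye^{-2y}\big)^{n+1}\le\frac K{(n+1)^2}.$$

The first term of (8) is therefore at most $4d/(n+1)$, whatever the $\lambda_v$. Since $(j+1)!\le K^j$, we have $A\le6^{n+1}$. For small $c$, the second term is at most $d^{39/40}$.

**Regime (iii).** Write $\delta=\delta_d$. Let $B$ count the $v\in V_1(G')$ with $\lambda_v<\delta$, so that $\mathbb EB\le(\delta+\eta)d$. For a rule $\varphi$, let $\gamma$ put mass $\ell_v(\varphi)$ at $\lambda_v$ for each other $v\in V_1(G')$.

Because $\lambda_v$ depends on $v$ only through its type, $\gamma$ has at most $k$ atoms. Its mass is within $B$ of $m_0$, and its misfit (4) is at most

$$Z=B+(2k+1)!\,\delta^{-2k}D .$$

Let $\hat\gamma$ be the fitted measure. The polynomial $\prod_i(1-x/x_i)$, with $x_i$ ranging over the atoms of $\gamma$ and $\hat\gamma$, integrates to zero under both measures. Its constant term is 1, and its $j$th coefficient has absolute value at most $\binom{2k}j\delta^{-j}$. The two masses thus differ by at most $4^k(2Z+1)$.

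This bound does not depend on $\varphi$. Since $\delta^{2k+1}=d^{-1/20}$, Lemma 1 gives $\mathbb EZ\le C_kd\delta$. □

### A.4 PROOF OF THEOREM 2

Round $\pi$ to a probability vector with entries in $d^{-5}\mathbb Z$, within TV distance $d^{-4}$. Round each $p_{ab}$ down to a multiple of $d^{-5}$, and replace each $\Psi_a$ by a nearest point of the net of $\mathcal M$. The logarithm of the number of resulting models is $O(k^2\log d+kd^{1/25})$, which is at most $d^{1/10}$. Let $\Phi$ contain one Bayes rule for each.

Coupling types, edges and metadata shows that rounding changes the law of $(G,M)$ by at most $3d^{-3}$ in TV. Losses are at most $d^2$. Hence the Bayes rule $\tilde\varphi$ of the rounded model has regret at most $6/d$ under $\theta$.

The output minimizes $\hat L$, so its loss is at most

$$L(\tilde\varphi',G)+2\max_{\varphi\in\Phi}|\hat L(\varphi)-L(\varphi',G)|.$$

Taking expectations and applying both parts of Theorem 1 completes the proof. □

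## B PROOF OF THE LOWER BOUNDS

The upper bounds of Theorem 3 follow from Theorem 2. For the lower bounds, we compare sparse bipartite graphs with Poisson forests, reduce the problem to finding a signed measure, and construct that measure. Notation is local to this appendix.

### B.1 BLOCKS AND FORESTS

We consider bipartite graphs with edges from *sources* to *sinks*, up to isomorphisms that preserve the sides. Fix $0<\lambda,\mu\le1/4$ and put $\kappa=\lambda\mu$. For a tree $H$ with $s$ sources and $t$ sinks, possibly a single vertex, define

$$F_H(\lambda,\mu)=\frac{\lambda^{s-1}\mu^{t-1}e^{-t\lambda-s\mu}}{|\mathrm{Aut}\,H|}.$$

A *block* of weight $w$, written $\mathcal B_w$, has independent $\mathrm{Poi}(w/\mu)$ and $\mathrm{Poi}(w/\lambda)$ numbers of sources and sinks. Each possible edge is present independently with probability $\kappa/(w+\kappa)$. A *forest* of weight $x$, written $\mathcal F_x$, has independent $\mathrm{Poi}(xF_H)$ numbers of copies of each tree $H$.

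**Lemma 2** (Adding weight adds a forest). *For $W\ge1$ and $x\ge0$, with an independent disjoint union,*

$$\mathrm{KL}(\mathcal B_W\sqcup\mathcal F_x\,\|\,\mathcal B_{W+x})\le C(\kappa x+1)/W .$$

*Proof.* Consider the subcritical branching process in which a source has $\mathrm{Poi}(\mu)$ sink offspring and a sink has $\mathrm{Poi}(\lambda)$ source offspring. Started from a source, a sink or an edge, it has shape $H$ with probability $\mu sF_H$, $\lambda tF_H$ or $(s+t-1)F_H$, respectively. Started from a source, it has $\mu/(1-\kappa)$ sinks on average. Thus

$$\sum_HsF_H=\frac1\mu,\quad\sum_HtF_H=\frac1\lambda,\quad\sum_HF_H=\frac1\mu+\frac1\lambda-1,\quad\sum_HstF_H=\frac1{1-\kappa}. \tag{9}$$

A graph $H$ with $s$ sources, $t$ sinks and $m$ edges has probability

$$P(\mathcal B_w=H)=e^{-w/\mu-w/\lambda}\,\frac{w^{s+t-m}\lambda^{m-t}\mu^{m-s}}{|\mathrm{Aut}\,H|}\,(1+\kappa/w)^{-st}.$$

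If $H$ has no cycle, then (9) gives

$$P(\mathcal F_x=H)=e^{x-x/\mu-x/\lambda}\,\frac{x^{s+t-m}\lambda^{m-t}\mu^{m-s}}{|\mathrm{Aut}\,H|}\,e^{-t\lambda-s\mu}.$$

Put $w=W+x$. Split $\mathcal B_w$ into a pair $(H_1,H_2)$ by moving each tree component to $H_2$ independently with probability $x/w$. The log-likelihood ratio of $(\mathcal B_W,\mathcal F_x)$ to this pair is

$$x-\lambda t_2-\mu s_2+(s_1+s_2)(t_1+t_2)\log\Big(1+\frac\kappa w\Big)-s_1t_1\log\Big(1+\frac\kappa W\Big)+X\log\frac wW. \tag{10}$$

Here $s_i,t_i$ count the sources and sinks of $H_i$, and $X$ is the number of edges minus the number of vertices, summed over the non-tree components of $H_1$.

Under $(\mathcal B_W,\mathcal F_x)$, equation (9) gives

$$\lambda\mathbb Et_2=\mu\mathbb Es_2=x,\qquad\mathbb Es_1t_1=\frac{W^2}\kappa,\qquad\mathbb E(s_1+s_2)(t_1+t_2)=\frac{w^2}\kappa+\frac x{1-\kappa}.$$

Use $y-y^2/2\le\log(1+y)\le y-y^2/2+y^3/3$. The first- and second-order terms cancel, and the expectation of (10) is at most

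$$\frac{\kappa x}{(1-\kappa)w}+\frac{\kappa^2}{3w}+\frac xW\,\mathbb EX .$$

To bound $X$, fix a spanning tree and one further edge in each non-tree component. Each remaining edge yields a different minimal connected subgraph with two independent cycles. Such a subgraph is a path plus two edges. Counting them by their number $j$ of vertices gives

$$\mathbb EX\le\sum_jj^4\Big(\frac W\mu+\frac W\lambda\Big)^j\Big(\frac\kappa W\Big)^{j+1}=\frac\kappa W\sum_jj^4(\lambda+\mu)^j\le C\kappa .$$

Taking the union of the pair cannot increase KL divergence, which proves the lemma. □

### B.2 TWO MODELS THAT ARE HARD TO DISTINGUISH

For trees with at least one edge, $F_H$ is entire. Its value at $(0,0)$ is 1 for the single edge and 0 for all other such trees.

**Lemma 3** (From a measure to a lower bound). *Let $\nu=\sum_{i=1}^B\nu_i\delta_{(\lambda_i,\mu_i)}$ be a signed measure on $[x_*,1/4]^2$ and let $\varepsilon>0$, all depending on $d$. Suppose that $B\le2\log^2d$, $\|\nu\|=O(1)$, $\min(\varepsilon,x_*)\ge d^{-1/5}$ and $\varepsilon\to0$. Suppose also that*

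*(a) $\sum_H|\int F_H\,d\nu-F_H(0,0)|=O(1/d)$, summing over trees with at least one edge;*

*(b) $\varepsilon\sum_i|\nu_i|(1/\lambda_i+1/\mu_i)\le1/20$;*

*(c) $(1+\varepsilon/x_*)\,S\to0$, where $S=\sum_i\sqrt{|\nu_i|\lambda_i\mu_i}$.*

*Then $R^*\ge c\,\varepsilon d$ whenever $k\ge4B+2$.*

*Proof.* **Step 1: The models.** Call the two metadata values red and blue. Put

$$W_i=\varepsilon d\sqrt{|\nu_i|\lambda_i\mu_i}+d^{3/4},\qquad x_i^\pm=\varepsilon d\max(\pm\nu_i,0).$$

For each $i$, the model $\theta_\pm$ has two pairs of types. One pair has red sources, blue sinks and weight $W_i+x_i^\pm$. The other has blue sources, red sinks and weight $W_i+x_i^\mp$. A pair of weight $w$ has source probability $w/(\mu_id)$, sink probability $w/(\lambda_id)$ and edge probability $\lambda_i\mu_i/(w+\lambda_i\mu_i)$. There are no other edges.

Associate with each pair the coloured forest of weight $w-W_i$. Let $f_\pm$ be the expected number of isolated blue vertices in the forests of $\theta_\pm$. By (9) and (b), $f_\pm\le d/20$. Give $\theta_\pm$ an edgeless blue type of probability $f_\mp/d$.

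By (b) and (c), the types defined so far have total probability at most $1/10+o(1)$. Assign the rest to an edgeless red type. Edge probabilities are at most $d^{-3/4}$ and expected degrees are at most $1/4$, so both models lie in $\Theta(d,k,\Lambda)$.

**Step 2: The observations are close.** Erase the vertex labels, the isolated red vertices, and the directions of isolated edges (components with two vertices). By exchangeability, $Y$ can be generated from this reduced graph by the same random map in both models. It suffices to compare the reduced graphs.

The number of vertices outside the edgeless red type is binomial. Replace it by a Poisson variable with the same mean. Since $\mathrm{TV}(\mathrm{Bin}(d,p),\mathrm{Poi}(dp))\le p$ [Barbour and Hall, 1984], this costs at most $1/10+o(1)$ per model. The pairs now generate independent blocks.

Next, replace each block of weight $W_i+x$ by $\mathcal B_{W_i}\sqcup\mathcal F_x$. By Lemma 2, the total KL divergence is $O(S+Bd^{-3/4})=o(1)$.

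The blocks $\mathcal B_{W_i}$ have the same laws in both models. Everything else consists of independent Poisson counts:

- Isolated blue vertices have mean $f_++f_-$ in both models.
- Undirected isolated edges have mean $\varepsilon d\int e^{-\lambda-\mu}d|\nu|$ in both models.
- For each colouring of a larger tree $H$, the means differ by $\varepsilon d\,|\int F_H\,d\nu|$.

By (a), the last differences sum to $O(\varepsilon)$. Using $\mathrm{TV}(\mathrm{Poi}(a),\mathrm{Poi}(b))\le|a-b|$, we conclude that the two laws of $Y$ are within TV distance $1/4$.

**Step 3: The isolated edges differ.** Let $N$ count the isolated edges. Let $Z$ be the number directed from red to blue minus the number directed from blue to red. In the original models, a pair of weight $w$ contributes on average

$$\frac{w(1-1/d)}{1+q}\Big(1-\frac{\lambda_i+\mu_i}{(1+q)d}\Big)^{d-2}=we^{-\lambda_i-\mu_i}\big(1+O(d^{-3/4})\big)$$

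isolated edges, where $q=\lambda_i\mu_i/w$. The weights sum to $O(\varepsilon d)$. With (a), this gives $\mathbb E_\pm N=O(\varepsilon d)$ and $\mathbb E_\pm Z=\pm(1+o(1))\varepsilon d$.

Generate the graph from the types and one independent uniform variable per pair of vertices. Inserting or deleting an edge changes $Z$ by at most 2. Resampling a type changes $Z$ by at most twice the sum of that vertex's old and new degrees. Degrees have bounded second moments, so the Efron–Stein inequality gives $\mathrm{Var}\,Z=O(d)$. Therefore

$$\mathbb E_\pm|Z\mp\varepsilon d|=o(\varepsilon d). \tag{11}$$

**Step 4: Regret.** By exchangeability, all isolated edges have the same posterior probability $g$ of pointing from red to blue, and $N(2g-1)=\mathbb E[Z\mid Y]$. Let $f$ be the average probability that a given rule assigns to this direction on isolated edges, with $f=1/2$ if $N=0$.

For the linear loss, compare the rule with its modification that directs all isolated edges from red to blue under $\theta_+$, and oppositely under $\theta_-$. By (11) and Step 2, the two regrets sum to at least

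$$\mathbb E_+[Z(1-f)]+\mathbb E_-[-Zf]\ge(3/4-o(1))\,\varepsilon d .$$

For the Brier score, (1) and Jensen's inequality bound the regret below by $\mathbb E[N(f-g)^2]$. Put $\hat Z=N(2f-1)$. Cauchy–Schwarz and (11) give

$$\mathbb E_\pm|\hat Z\mp\varepsilon d|\le2\sqrt{\mathbb E_\pm N\cdot\mathrm{Reg}_{\theta_\pm}}+o(\varepsilon d).$$

By Step 2, the two left sides sum to at least $3\varepsilon d/2$. Since $\mathbb E_\pm N=O(\varepsilon d)$, one of the regrets is at least $c\,\varepsilon d$. □

### B.3 REDUCTION TO MOMENTS

Let $C_{ab}$ be the sum, over trees with at least one edge, of the absolute value of the coefficient of $\lambda^a\mu^b$ in $F_H$. There are $s^{t-1}t^{s-1}$ trees on $s$ labelled sources and $t$ labelled sinks [Scoins, 1962]. Hence

$$C_{ab}=\sum_{s=1}^{a+1}\sum_{t=1}^{b+1}\frac{t^as^b}{s!\,(a+1-s)!\,t!\,(b+1-t)!}\le2^{a+b+2}\,\frac{(b+1)^a}{a!}\,\frac{(a+1)^b}{b!}\le(2e)^{a+b+2}. \tag{12}$$

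The sum in condition (a) is at most

$$\sum_{a,b\ge0}C_{ab}\Big|\int\lambda^a\mu^b\,d\nu-\mathbf 1_{a=b=0}\Big|. \tag{13}$$

### B.4 PROOF OF THEOREM 3(a)

Set

$$\beta=\frac1{100},\qquad n=\Big\lceil\frac{9\log d}{\log\log d}\Big\rceil,\qquad m=\lceil\log d\rceil,\qquad h=\lfloor n^{3/4}\rfloor .$$

Matching all moments up to order $m$ by Step 1 below would give only $\varepsilon\asymp m^{-2}$. We instead match all moments up to order $n$, and add a very small correction for those in which both exponents are large.

**Step 1: Extrapolation weights.** For $r\in\{n,m\}$, take the nodes $\beta/(2r^2)$ and $\beta i^2/r^2$, $1\le i\le r$. Let $\rho_r$ give each node the value at zero of its Lagrange basis polynomial. Then $\int x^ad\rho_r=\mathbf 1_{a=0}$ for $0\le a\le r$. We have

$$\prod_{j\le r,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(r!)^2}{(r-i)!\,(r+i)!}\le2e^{-i^2/(2r)}. \tag{14}$$

The first node multiplies this product by $1/(2i^2-1)$. The weight at $\beta i^2/r^2$ therefore has absolute value at most $2i^{-2}e^{-i^2/(2r)}$. The weight of the first node is at most $\prod_{j\ge1}(1-1/(2j^2))^{-1}<3$. Thus $\|\rho_r\|\le7$.

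**Step 2: The correction.** We construct a measure $\sigma$ such that

$$\|\sigma\|\le e^{-n^{1/4}},\qquad\int y^bd\sigma=\int y^bd\rho_n\quad(h\le b<m). \tag{15}$$

Let $y_j=\beta j^2/m^2$ for $h<j\le m$, and let $P_j$ be the Lagrange basis polynomials of these nodes. Call a node $x$ of $\rho_n$ *small* if $x\le\beta n^{-2/3}$. For such a node, put

$$\omega_x=\sum_{h<j\le m}(x/y_j)^hP_j(x)\,\delta_{y_j}.$$

Interpolating $y^{b-h}$ shows that $\int y^bd\omega_x=x^b$ for $h\le b<m$.

Because $m/n=O(\log\log d)$, small nodes lie below every $y_j$. By (14),

$$|P_j(x)|\le|P_j(0)|\le2\prod_{i\le h}\frac{j^2-i^2}{i^2}\le\frac{2j^{2h}}{(h!)^2}.$$

Using $h!\ge(h/e)^h$, we obtain

$$\|\omega_x\|\le2m\Big(\frac{e\,m}{n^{1/3}h}\Big)^{2h}\le2m\,4^{-h}.$$

Form $\sigma$ from $\rho_n$ by replacing $\delta_x$ with $\omega_x$ at every small node. The other nodes carry total absolute mass at most $4e^{-n^{1/3}/2}$. This proves (15).

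**Step 3: The measure.** Define

$$\nu=\rho_n\otimes(\rho_n-\sigma)+\rho_m\otimes\sigma=\rho_n\otimes\rho_n+(\rho_m-\rho_n)\otimes\sigma .$$

Then $\|\nu\|=O(1)$, and we may take $x_*=\beta/(2m^2)$. The number of atoms satisfies $B\le(n+m+2)^2$, so $4B+2\le5\log^2d$.

The terms of (13) with $a,b\le n$ vanish, by the second expression for $\nu$. Those with $h\le a,b<m$ vanish, by the first expression and (15). Every remaining term is $O(C_{ab}\beta^{a+b})$ and falls into one of two cases.

- If $\max(a,b)\ge m$, we use the last bound in (12). Since $2e\beta<e^{-2}$, these terms sum to $O(d^{-2})$.
- Otherwise, up to symmetry, $a>n$ and $b<h$. Then $(b+1)^a/a!\le(en^{-1/4})^a$ and $(a+1)^b/b!\le e^{a+1}$. By (12), $C_{ab}\beta^{a+b}\le4e(2e^2\beta)^a(2\beta)^bn^{-n/4}$. These terms sum to $O(n^{-n/4})=O(d^{-2})$.

This verifies condition (a) of Lemma 3. For condition (b),

$$\int(1/\lambda+1/\mu)\,d|\nu|=O(n^2+m^2\|\sigma\|)=O(n^2),$$

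so we may take $\varepsilon=c/n^2$. For condition (c), Step 1 gives

$$\sum_x\sqrt{|\rho_n(\{x\})|\,x}\le\frac Cn\sum_{i\ge0}e^{-i^2/(4n)}=O(n^{-1/2}).$$

Hence $S=O(1/n+B\sqrt{\|\sigma\|})=O(1/n)$, while $\varepsilon/x_*=O((\log\log d)^2)$. Condition (c) follows, and Lemma 3 yields

$$R^*\ge\frac{cd}{n^2}\ge c\,d\Big(\frac{\log\log d}{\log d}\Big)^2. \qquad\square$$

### B.5 PROOF OF THEOREM 3(b)

Let $B=\lfloor(k-2)/4\rfloor$, so that $B\ge6$ and $B\ge k/5$. Put $x_*=d^{-1/B}$ and

$$\nu=\sum_{i=1}^B(-1)^{i-1}\binom Bi\,\delta_{(ix_*,\,ix_*)}.$$

A finite difference of order $B$ annihilates polynomials of lower degree. The terms of (13) with $a+b<B$ therefore vanish. By (12), the others sum to $O(x_*^B)=O(1/d)$, which gives condition (a).

Condition (b) holds with $\varepsilon=c_kx_*$, and condition (c) holds because $S=O(x_*)$. Lemma 3 gives $R^*\ge c_kd^{1-1/B}\ge c_kd^{1-5/k}$. □
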